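# LAWS OF LARGE NUMBERS FOR RANDOM FUNCTIONS OBSERVED AT UNRECORDED TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ independent copies of a continuous random function is evaluated, without error, at $M$ independent uniformly distributed times. The order of the values is kept, but the times are lost. The worst-case error in recovering a single Lipschitz curve is then at least of order $M^{-1/2}$. It is shown that the distribution of the curves can be recovered much more accurately. For uniformly bounded Lipschitz curves, and the Wasserstein distance based on the $L^2$ norm, the distribution is identified up to an error of exact order $(\log M)/M$, against $1/M$ when the times are recorded. The minimax risk has exact order $1/\log n+\log(e\ell)/\sqrt{M\ell}$, where $\ell=\min\{M,\log n\}$. In the uniform norm, for any concave modulus of continuity, the risk is determined up to a factor of order $\sqrt{\log(e\ell)}$. For curves in a Hölder ball of order $\alpha>0$, the minimax uniform risk for mean, covariance and tensor product surfaces has exact order $n^{-1/2}+(M\ell)^{-\alpha/2}$.

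**Key words and phrases:** functional data, identifiability, minimax rates, strong law of large numbers, unknown sampling locations.

## 1. Introduction

Nagy and Gijbels (2017) showed that the strong law of large numbers (SLLN) for continuous random functions survives discretization. If curves seen on increasingly fine grids are replaced by their interpolants, the empirical moment surfaces converge uniformly under the condition needed for complete curves. Nagy et al. (2016) obtained the analogous result for empirical distributions. Both results rely on an accurate reconstruction of each curve from its values and its observation times.

Here we ask what remains when only the ordered list of values is available. Such data arise from a moving sensor that does not record its position, from undated layers of sediment, or from records whose dates have been removed. With $M$ uniformly distributed times per curve, the rank of a value locates its time only to within about $M^{-1/2}$. This error cannot be removed from an individual curve.

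We show that most of it can be removed from the population. Subsets of the values are placed on a regular grid, and the resulting curves receive signed weights that depend only on the selected ranks. The weighted sample obeys a SLLN whose limit is, for every distribution on $\mathcal C([0,1])$, as accurate as interpolation on a grid of mesh $(\log M)^{3/2}/M$. In the $L^2$ norm the mesh improves to $(\log M)/M$, and for Lipschitz curves no method does better. In that setting, losing the times costs a factor of exactly $\log M$, rather than $\sqrt M$. We also find the minimax rates jointly in $n$ and $M$. For distributions in the uniform norm, our bounds leave a gap of at most order $\sqrt{\log\log n}$.

Sampling at unknown ordered locations was studied by Kumar (2013) for one bandlimited signal. A discrete relative is population recovery from the deletion channel (Ban et al., 2019), where the population consists of a limited number of strings. The statistically closest work is that of Tian et al. (2017) and Vinayak et al. (2019), who found the scales $1/M$ and $(M\log n)^{-1/2}$ for the distribution of a single binomial parameter. For increasing curves our data are samples from a random distribution function, as in Panaretos and Zemel (2016), who reconstruct each distribution separately. In the present paper the population is infinite-dimensional, and the values of a curve need not identify their times.

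Section 2 describes the model and the weights. Section 3 contains the SLLN and the optimal rates for distributions, and Section 4 treats moment surfaces. All proofs are in the Appendix.

## 2. Notation and Preliminaries

On $\mathcal C([0,1])$ we use the uniform norm $\|\cdot\|=\|\cdot\|_\infty$ and the $L^2$ norm $\|\cdot\|_2$. For $q\in\{2,\infty\}$, the Wasserstein distance of order one is
$$\rho_q(P,Q)=\inf\{\mathbb E\|X-X'\|_q:\ X\sim P,\ X'\sim Q\}.$$
The modulus of continuity $\mathcal M(x,\delta)=\sup_{|s-t|\le\delta}|x(s)-x(t)|$ satisfies
$$\mathcal M(x,u)\le(1+u/\delta)\,\mathcal M(x,\delta).\tag{1}$$
Let $\omega$ be a continuous, nondecreasing, concave function on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$, and put
$$\mathcal H_\omega=\{x:\ \|x\|\le1,\ \mathcal M(x,\cdot)\le\omega\}.$$
The **Lipschitz case** is $\omega(\delta)=\delta$. The letters $c,C$ denote positive constants, and $\asymp$ denotes equality up to such constants. They are absolute, except in Theorem 4 and its proof, where they depend on $\alpha$ and $d$.

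Throughout, $M\ge4$ and $n\ge3$. The pairs $(X_i,\mathcal T_i)$, $i=1,\dots,n$, are independent copies of $(X,\mathcal T)$, where $X\sim P$ is a continuous random function. We assume the following.

- **(U.1)** The vector $\mathcal T=(T_1,\dots,T_M)$ is an ordered sample from the uniform distribution on $[0,1]$, independent of $X$.
- **(U.2)** Only the vectors of **readings** $X_i(\mathcal T_i)$ are observed, where $X(\mathcal T)=(X(T_1),\dots,X(T_M))$.

If the times have another continuous, strictly increasing distribution function $G$, the results apply to the curves $X\circ G^{-1}$.

The usual approach of reconstructing the curves one at a time has the following limitation.

**Lemma 1.** *In the Lipschitz case, every rule that computes a curve $\tilde x$ from $x(\mathcal T)$ satisfies $\sup_{x\in\mathcal H_\omega}\mathbb E\|\tilde x-x\|_2\ge cM^{-1/2}$.*

Taking $P$ to be a point mass shows that the empirical distribution of reconstructed curves has worst-case error at least $cM^{-1/2}$, however large $n$ is.

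Let $D$ be the power of two with $M/4<D\le M/2$. Let $\mathcal A$ be the family of subsets of $\{1,\dots,M\}$ with $D-1$ elements, and let $A$ be uniform on $\mathcal A$ and independent of everything else. Write $\mathcal T_A$ for the corresponding subvector of $\mathcal T$.

For $y\in\mathbb R^{D-1}$, let $\mathcal Iy$ be the piecewise linear function with value $y_k$ at $k/D$, constant on the two end intervals. The curve
$$\tilde X_A=\mathcal I\big(X(\mathcal T_A)\big)$$
can be computed without the times. For $1\le\ell\le M$, put
$$\varepsilon_2=\frac{\log(e\ell)}{\sqrt{M\ell}},\qquad \varepsilon_\infty=\frac{(\log(e\ell))^{3/2}}{\sqrt{M\ell}}.$$

**Lemma 2.** *For $1\le\ell\le M$ there are weights $w:\mathcal A\to\mathbb R$ with $\mathbb Ew(A)=1$ and $\mathbb Ew(A)^2\le e^{\ell/2}$, and a random vector $S^*\in[0,1]^{D-1}$, such that*
$$\mathbb E[w(A)g(\mathcal T_A)]=\mathbb E g(S^*)\tag{2}$$
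*for all bounded measurable $g$, and*
$$\max_k\mathbb E(S_k^*-k/D)^2\le C\varepsilon_2^2,\qquad \mathbb E\max_k(S_k^*-k/D)^2\le C\varepsilon_\infty^2.\tag{3}$$

Thus signed weights turn the unknown times into a nearly regular grid. The parameter $\ell$ trades the accuracy of this grid against the size of the weights.

The logarithm has a simple heuristic explanation. The $k$th Fourier coefficient of the timing error has variance of order $1/(Mk^2)$. A polynomial weight of degree $r_k$ can reduce this variance by a factor $r_k$. Minimizing $\sum_{k\le\ell}1/(Mk^2r_k)$ subject to $\sum r_k=\ell$ gives the order $\varepsilon_2^2$.

## 3. SLLN and Optimal Rates for Distributions of Curves

Define the signed empirical measure, of total mass one,
$$\tilde P_n=\frac1{n|\mathcal A|}\sum_{i=1}^n\sum_{A\in\mathcal A}w(A)\,\delta_{\tilde X_{i,A}}.$$
Its limit is the distribution of $X^*=\mathcal I(X(S^*))$, where $S^*$ is independent of $X$. No smoothness is needed for this.

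**Theorem 1.** *Assume (U.1) and (U.2), and fix $1\le\ell\le M$.*

*(i) Let $\Phi$ be a Borel map from $\mathcal C([0,1])$ to a separable Banach space, with $\sup_x\|\Phi(x)\|/(1+\|x\|^d)<\infty$ for some $d\ge0$. If $\mathbb E\|X\|^d<\infty$, then*
$$\int\Phi\,d\tilde P_n\xrightarrow[n\to\infty]{\text{a.s.}}\mathbb E\Phi(X^*).$$

*(ii) For $q\in\{2,\infty\}$, we have $\mathbb E\|X^*-X\|_q\le C\,\mathbb E\mathcal M(X,\varepsilon_q)$.*

For fixed $M$, some error must remain. Let $\Delta_q$ be the supremum of $\rho_q(P,Q)$ over all distributions $P,Q$ on $\mathcal H_\omega$ under which the readings have the same law. The next two theorems are the main results of the paper.

**Theorem 2.** *Assume (U.1) and (U.2).*

*(i) In the Lipschitz case,*
$$\Delta_2\asymp\frac{\log M}{M}.$$
*If the times are recorded as well, the corresponding quantity is of exact order $1/M$.*

*(ii) For every $\omega$,*
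$$c\,\omega\Big(\frac{\log M}M\Big)\le\Delta_\infty\le C\,\omega\Big(\frac{(\log M)^{3/2}}M\Big).$$

For finite samples, consider the minimax risks
$$\mathcal R_q=\inf_{\hat P}\sup_P\mathbb E\rho_q(\hat P,P),\qquad \mathcal R_q'=\sup_\Phi\inf_{\hat\Phi}\sup_P\mathbb E\big|\hat\Phi-\mathbb E\Phi(X)\big|.$$
Here $P$ ranges over distributions on $\mathcal H_\omega$, the infima are over all estimators, and $\Phi$ ranges over real functionals that are 1-Lipschitz for $\|\cdot\|_q$.

**Theorem 3.** *Assume (U.1) and (U.2), and let $\ell=\min\{M,\log n\}$.*

*(i) In the Lipschitz case,*
$$\mathcal R_2\asymp\frac1{\log n}+\frac{\log(e\ell)}{\sqrt{M\ell}},\qquad \mathcal R_2'\asymp\frac1{\sqrt n}+\frac{\log(e\ell)}{\sqrt{M\ell}}.$$

*(ii) For every $\omega$,*
$$c\{\omega(1/\log n)+\omega(\varepsilon_2)\}\le\mathcal R_\infty\le C\{\omega(1/\log n)+\omega(\varepsilon_\infty)\}.$$
*The same bounds hold for $\mathcal R'_\infty$, with $n^{-1/2}$ in place of $\omega(1/\log n)$.*

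The terms that depend on $n$ alone are present even for complete curves. Slow rates of this kind are usual for Wasserstein distances in function spaces (Lei, 2020). By Part (i), as $n\to\infty$ the distribution is estimable at the complete-data rate if and only if $M$ is at least of order $\log n\,(\log\log n)^2$. By Lemma 1, the empirical distribution of reconstructed curves needs at least order $(\log n)^2$.

We do not know the correct power of the logarithm in the uniform norm. We also make no claim that the weights can be computed efficiently.

## 4. Applications to Mean Functions and Covariance Surfaces

Theorem 1 applies to $\Phi(x)=x^{\otimes d}$, where $x^{\otimes d}(t)=x(t_1)\cdots x(t_d)$. It therefore gives a SLLN approximating the tensor product surface $\mu_d=\mathbb EX^{\otimes d}$ whenever $\mathbb E\|X\|^d<\infty$, which is the moment condition of Nagy and Gijbels (2017).

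A value of $\mu_d$ involves only $d$ times. As a result, the factor $\log(e\ell)$ disappears from the optimal rate, and smoothness of any order can be used.

For $\alpha>0$, put $k=\lceil\alpha\rceil-1$. Let $\mathcal H^\alpha$ consist of the functions whose derivatives of orders $0,\dots,k$ are bounded by one, and whose $k$th derivative is Hölder continuous with exponent $\alpha-k$ and constant one. Below, $\|\cdot\|$ is the uniform norm on $[0,1]^d$.

**Theorem 4.** *Assume (U.1) and (U.2), and let $\alpha>0$ and $d\in\mathbb N$. With $P$ ranging over distributions on $\mathcal H^\alpha$,*
$$\inf_{\hat\mu}\sup_P\mathbb E\|\hat\mu-\mu_d\|\asymp n^{-1/2}+M^{-\alpha}+(M\log n)^{-\alpha/2}.$$
*The same rate holds for the covariance surface $\mu_2-\mu_1\otimes\mu_1$. If $M\log n/n^{1/\alpha}\to\infty$ as $n\to\infty$, a rate-optimal estimator satisfies*
$$\sup_P\sqrt n\;\mathbb E\Big\|\hat\mu-\frac1n\sum_{i=1}^nX_i^{\otimes d}\Big\|\longrightarrow0.$$

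The parametric rate is thus attainable exactly when $M$ is at least of order $n^{1/\alpha}/\log n$. When $M$ is of larger order, the central limit theorem for complete curves carries over unchanged. For comparison, with recorded times and noisy readings, Cai and Yuan (2011) found the threshold $n^{1/(2\alpha)}$ for the mean under integrated squared loss.

## Appendix: Proofs of the Theoretical Results

Two standard facts are used repeatedly. First, if $U_1<\dots<U_{m-1}$ is an ordered uniform sample, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives
$$\mathbb P\big(\max_i|U_i-i/m|>u\big)\le2e^{-2(m-1)u^2}.\tag{4}$$
Second, suppose that two models give laws of one observation within $L^1$ distance $1/n$. Then any estimator based on $n$ observations has, under one of the models, expected error at least a quarter of the distance between the two targets. This is Le Cam's **two-point bound**.

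### Proof of Lemma 1

Let $G_\pm$ be the distribution functions with densities $1\pm\theta\operatorname{sign}(1/2-t)$, where $\theta=1/(4\sqrt M)$. The curves $x_\pm=G_\pm^{-1}/2$ belong to $\mathcal H_\omega$, and $\|x_+-x_-\|_2\ge c\theta$. Their readings are rescaled ordered samples from $G_\pm$, whose Kullback–Leibler divergence is at most $3M\theta^2$. Apply Pinsker's inequality and the two-point bound with one observation. $\square$

### Auxiliary Result needed for proving Lemma 2

Let $\pi$ be the uniform distribution on $\{0<s_1<\dots<s_{D-1}<1\}$. Put $s_0=0$, $s_D=1$ and $e_k=s_k-k/D$. Let $H_k\subset L^2(\pi)$ consist of the polynomials of degree at most $k$ that are orthogonal to all polynomials of lower degree.

The next lemma constructs a polynomial density concentrated near the grid. Squared polynomials were used as approximation kernels in high dimension by Newman and Shapiro (1964). Giving equal precision to all dyadic levels is the idea of the binary tree mechanism of Dwork et al. (2010).

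**Lemma 3.** *For every integer $r$ with $8\le r\le D$, there is a polynomial $\psi$ of degree at most $r$ such that $\int\psi^2d\pi=1$ and*
$$\max_k\int e_k^2\psi^2d\pi\le\frac{C(\log r)^2}{Dr},\qquad \int\max_ke_k^2\,\psi^2d\pi\le\frac{C(\log r)^3}{Dr}.$$

*Proof.* We first construct a function $\varphi$ with these properties that is not a polynomial. We then remove its components of high degree.

*Step 1. An operator that measures degree.* Put
$$\Gamma(f,g)=\sum_{k,l}(s_{\min(k,l)}-s_ks_l)\,\partial_kf\,\partial_lg,\qquad \mathcal E(f,g)=\int\Gamma(f,g)\,d\pi,$$
and let
$$\mathcal Lf=-\sum_{k,l}(s_{\min(k,l)}-s_ks_l)\,\partial_k\partial_lf-\sum_l(l-Ds_l)\,\partial_lf$$
be the Wright–Fisher operator. The coefficient matrix annihilates the normal vector on each face of the simplex. Integration by parts therefore gives
$$\mathcal E(f,g)=\langle\mathcal Lf,g\rangle\quad\text{for polynomial }f\text{ and Lipschitz }g.\tag{5}$$
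Modulo terms of lower degree, $\mathcal L$ multiplies polynomials of degree $k$ by $k(k+D-1)$. Being symmetric, it acts on $H_k$ as this scalar.

Let $g$ be Lipschitz, with components $g_k\in H_k$. Applying (5) and the Cauchy–Schwarz inequality to the partial sums of the $g_k$ gives
$$\sum_kk(k+D-1)\|g_k\|_{L^2(\pi)}^2\le\mathcal E(g,g).\tag{6}$$

*Step 2. A concentrated distribution.* Let $J\ge2$ be the largest integer with $J2^J\le r$. Put
$$m=D2^{-J},\qquad\lambda^2=\frac{Dr}{4J},\qquad c_j=\lambda^24^{-j}\quad(0\le j<J).$$
Then $m\ge J$, $2^J\ge r/(3J)$ and $c_j\ge J\ge2$.

For a dyadic interval $I=[k/D,k'/D]$ of length $|I|=2^{-j}$, $j\le J$, put $p_I=s_{k'}-s_k$. We call $j$ its level. If $j<J$, let $\theta_I$ be the fraction of $p_I$ that belongs to the left half of $I$. If $j=J$, put $U_{I,i}=(s_{k+i}-s_k)/p_I$ for $0\le i\le m$.

The spacings have a Dirichlet distribution under $\pi$. Hence the variables $\theta_I$ and the vectors $U_I$ are all independent. Moreover, $\theta_I\sim\mathrm{Beta}(a_j,a_j)$ with $a_j=D2^{-j-1}$, and $U_{I,1},\dots,U_{I,m-1}$ is an ordered uniform sample.

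Let $\varphi$ be the positive multiple of $\prod_I\{\theta_I(1-\theta_I)\}^{c_j/2}$ for which $\nu=\varphi^2\pi$ is a probability measure. Under $\nu$, the only change is that $a_j$ becomes $b_j=a_j+c_j$.

The function $\varphi$ is Lipschitz. Indeed, $|\nabla\theta_I|\le C/p_I$, all exponents are at least one, and the factors belonging to the strict ancestors of $I$ have product at most $p_I$.

For $\theta\sim\mathrm{Beta}(b,b)$ with $b>1$, the positive integer moments and $\mathbb E\theta^{-1}=(2b-1)/(b-1)$ are nonincreasing in $b$. Also,
$$\mathbb E\frac{(1-2\theta)^2}{\theta(1-\theta)}=\frac2{b-1},\qquad \mathbb Ee^{u(2\theta-1)}\le e^{u^2/(4b)}.\tag{7}$$
The second relation follows from the moments of $(2\theta-1)^2\sim\mathrm{Beta}(1/2,b)$. Each $p_I$ is a product of independent symmetric beta variables, so comparison with $\pi$ gives
$$\mathbb E_\nu p_I^{-1}\le\frac{D-1}{D|I|-1}\le\frac2{|I|},\qquad \mathbb E_\nu p_I^{4J}\le\Big(|I|+\frac{4J}D\Big)^{4J}\le(5|I|)^{4J}.\tag{8}$$
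In particular, $Z=\max_Ip_I/|I|$ has $L^4(\nu)$ norm at most $10$.

The error $e$ at the midpoint of $I$ is the average of the errors at its endpoints, plus $p_I(\theta_I-1/2)$. Hence, if $k/D$ is the $i$th grid point of an interval $I$ of level $J$,
$$e_k=\sum_{I'\supsetneq I}\gamma_{I'}\,p_{I'}(\theta_{I'}-1/2)+p_I(U_{I,i}-i/m),\tag{9}$$
with deterministic coefficients $\gamma_{I'}\in[0,1]$. Each term is centred given the variables of coarser levels. By orthogonality, (7) and (8),
$$\mathbb E_\nu e_k^2\le C\Big(\frac J{\lambda^2}+\frac{4^{-J}}m\Big)\le\frac{CJ^2}{Dr}.\tag{10}$$

Formula (9) also gives $\max_k|e_k|\le Z(B+2^{-J}K)$, where
$$B=\max_I\sum_{I'\supsetneq I}|I'|\,|\theta_{I'}-1/2|,\qquad K=\max_{I,i}|U_{I,i}-i/m|,$$
and $I$ ranges over level $J$. By (7), $\mathbb E_\nu\exp(\lambda|I'||\theta_{I'}-1/2|)\le3$. Thus $\mathbb E_\nu e^{\lambda B}\le6^J$, and $B$ has $L^4(\nu)$ norm at most $CJ/\lambda$. By (4) and a union bound, $K$ has $L^4(\nu)$ norm at most $C\sqrt{J/m}$. Consequently,
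$$\mathbb E_\nu\max_ke_k^2\le\frac{CJ^3}{Dr}.\tag{11}$$

*Step 3. The energy of $\varphi$.* The matrix in $\Gamma$ is the covariance of a Brownian bridge at the points $s_k$. The differential of $\theta_I$, applied to this bridge, is the stochastic integral of a step function. That function equals $(1-\theta_I)/p_I$ on the left part of $[s_k,s_{k'}]$, equals $-\theta_I/p_I$ on the right part, and vanishes elsewhere. These functions have mean zero and are mutually orthogonal. Therefore
$$\Gamma(\theta_I,\theta_{I'})=\mathbf 1\{I=I'\}\,\theta_I(1-\theta_I)/p_I.$$
Using (7), (8) and the independence of $\theta_I$ and $p_I$, we obtain
$$\mathcal E(\varphi,\varphi)=\sum_I\frac{c_j^2}4\cdot\frac2{b_j-1}\,\mathbb E_\nu p_I^{-1}\le\sum_{j<J}4^jc_j=\frac{Dr}4.\tag{12}$$

*Step 4. Removing high degrees.* In this step, norms are those of $L^2(\pi)$ and of operators on it. Put $\mathsf R=(1+\mathcal L/(Dr))^{-1}$. Fix a smooth, compactly supported function $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals one on $[2/3,1]$.

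The function $\chi(\mathsf R)\varphi$ is a polynomial of degree at most $r$. By (6) and (12), the eigenvalues of $\mathcal L$ above $Dr/2$ carry at most half of $\|\varphi\|^2=1$. Hence $\|\chi(\mathsf R)\varphi\|^2\ge1/2$.

Let $V$ be either one of the $e_k$ or $\max_k|e_k|$, regarded also as a multiplication operator. In both cases $\Gamma(V,V)\le1/4$ almost everywhere. For polynomials $f,g$, put $u=\mathsf Rf$ and $v=\mathsf Rg$. By (5),
$$\langle(\mathsf RV-V\mathsf R)f,g\rangle=\frac{\mathcal E(u,Vv)-\mathcal E(Vu,v)}{Dr}=\frac1{Dr}\int\{v\,\Gamma(u,V)-u\,\Gamma(v,V)\}\,d\pi.$$
We have $\|u\|\le\|f\|$ and $\mathcal E(u,u)\le Dr\|f\|^2$, and likewise for $v$. The commutator therefore satisfies $\|[V,\mathsf R]\|\le(Dr)^{-1/2}$.

Since $\|[V,e^{it\mathsf R}]\|\le|t|\,\|[V,\mathsf R]\|$, Fourier inversion gives $\|[V,\chi(\mathsf R)]\|\le C(Dr)^{-1/2}$. It follows that
$$\|V\chi(\mathsf R)\varphi\|\le\|V\varphi\|+C(Dr)^{-1/2}.$$
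Take $\psi=\chi(\mathsf R)\varphi/\|\chi(\mathsf R)\varphi\|$, and use (10) and (11). $\square$

### Proof of Lemma 2

The vector $S=\mathcal T_A$ has distribution $\pi$. If $\ell<128$, take $w\equiv1$ and use (4). Otherwise, apply Lemma 3 with $r=\lfloor\ell/16\rfloor$, and let $S^*$ have distribution $\psi^2\pi$. Then (3) holds.

Put $N=M-D+1$ and $p_k=S_k-S_{k-1}$. The set $A$ determines, and is determined by, the numbers $N_1,\dots,N_D$ of unselected points in the gaps. Given $S$, these are multinomial with parameters $N$ and $p$. Given $A$, the vector $p$ is Dirichlet with parameters $N_k+1$.

Consider the self-adjoint operator
$$\mathsf Df=\mathbb E\big[\mathbb E[f(S)\mid A]\mid S\big].$$
This is the Bernstein–Durrmeyer operator (Derriennic, 1985). By the Dirichlet and multinomial moment formulas, it multiplies a monomial of degree $k$ in $p$, modulo terms of lower degree, by
$$\kappa_k=\prod_{i=0}^{k-1}\frac{N-i}{N+D+i}.\tag{13}$$
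It therefore acts on $H_k$ as $\kappa_k$. For $k\le2r\le M/8$, each factor in (13) is at least $1/3$.

Define $w(A)=\mathbb E[(\mathsf D^{-1}\psi^2)(S)\mid A]$, with the inverse taken on polynomials of degree at most $2r$. Then $\mathbb E[w(A)\mid S]=\psi^2(S)$. This proves (2) and $\mathbb Ew(A)=1$. Furthermore,
$$\mathbb Ew(A)^2=\langle\mathsf D^{-1}\psi^2,\psi^2\rangle\le9^r\int\psi^4d\pi.$$

Write $\psi$ as a homogeneous polynomial of degree $r$ in $p$. Represent $p_k=(z_{2k-1}^2+z_{2k}^2)/|z|^2$, where $z$ is standard Gaussian in $\mathbb R^{2D}$. Then $|z|^{2r}\psi$ is a polynomial of degree $2r$ in $z$. By Gaussian hypercontractivity (Janson, 1997, Chapter 5), its $L^4$ norm is at most $3^r$ times its $L^2$ norm.

The radius $|z|$ is independent of $p$, and the $L^4$ norm of $|z|^{2r}$ is at least its $L^2$ norm. Hence $\int\psi^4d\pi\le81^r$, and $\mathbb Ew(A)^2\le729^r\le e^{\ell/2}$. $\square$

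### Proof of Theorem 1

Since $\|\tilde X_A\|\le\|X\|$, the summands of $\int\Phi\,d\tilde P_n$ are integrable. Applying (2) conditionally on $X$ gives
$$\mathbb E\int\Phi\,d\tilde P_n=\mathbb E\Phi(X^*).\tag{14}$$
Part (i) is now the SLLN in Banach spaces (Ledoux and Talagrand, 2011, Corollary 7.10).

The value $X^*(t)$ is a convex combination of at most two values $X(S_k^*)$ with $|k/D-t|\le1/D$. By (1), with the maximum taken over these indices,
$$|X^*(t)-X(t)|\le\Big(1+\frac{\max|S_k^*-k/D|+1/D}{\varepsilon_q}\Big)\mathcal M(X,\varepsilon_q).$$
Part (ii) follows from (3), the bound $1/D\le4\varepsilon_q$, and the independence of $S^*$ and $X$. $\square$

### Auxiliary Results needed for proving the lower bounds

The first lemma is the Gilbert–Varshamov argument.

**Lemma 4.** *For every $L\in\mathbb N$ there are a subspace $\mathcal B\subset\mathbb F_2^L$ with $|\mathcal B|\ge2^{L/2}$ and a vector $v$ with the following property. Every nonzero element of $\mathcal B$, and every element of $\mathcal B^\perp+v$, has more than $L/10$ nonzero coordinates.*

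*Proof.* A Hamming ball of radius $L/10$ has at most $2^{0.47L}$ elements. Take a maximal subspace $\mathcal B$ whose nonzero elements lie outside the ball centred at zero. The balls centred at $\mathcal B$ cover the space, so $|\mathcal B|\ge2^{0.53L}$. The balls centred at $\mathcal B^\perp$ then cover at most $2^{0.94L}$ points. Choose $v$ outside them. $\square$

**Lemma 5.** *(i) Let $q_\theta$ be the joint probability function of $N$ independent signs with mean $\theta\in[-1/2,1/2]$. Then $\|\partial_\theta^rq_\theta\|_1\le(2rN)^{r/2}$ for $r\ge1$, and the derivative vanishes if $r>N$.*

*(ii) If $B\sim\mathrm{Bin}(r,1/2)$ and $g$ is smooth, then*
$$\mathbb E\big[(-1)^Bg(\eta(B-r/2))\big]=(-\eta/2)^r\,\mathbb Eg^{(r)}(\vartheta),$$
*where $\vartheta$ is a sum of $r$ independent uniform variables on $[-\eta/2,\eta/2]$.*

*Proof.* Denote the signs by $\sigma_i$. The ratio $\partial_\theta^rq_\theta/q_\theta$ is $r!$ times the $r$th elementary symmetric polynomial in the variables $\sigma_i/(1+\theta\sigma_i)$. These are independent and centred, with variance $(1-\theta^2)^{-1}$. The ratio therefore has second moment $r!^2\binom Nr(1-\theta^2)^{-r}$, which proves (i). Part (ii) is the integral formula for a finite difference of order $r$. $\square$

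The next lemma produces the logarithm in the lower bounds. Using two layers of codes, it builds populations that differ on a fixed proportion of all scales. Telling them apart also requires resolving a fixed proportion of all scales at once.

**Lemma 6.** *Let $1\le\ell\le M$. There are an integer $L$ and finitely supported distributions $\Pi_0,\Pi_1$ on the probability densities that are constant on each interval $((k-1)/L,k/L)$, together with sets $\mathcal G_b$ satisfying $\Pi_b(\mathcal G_b)\ge4/5$, such that:*

*(i) $\|f-1\|\le1/(4L)$ for $f\in\mathcal G_0\cup\mathcal G_1$;*

*(ii) the distribution functions of any $f_0\in\mathcal G_0$ and $f_1\in\mathcal G_1$ satisfy $\|F_0-F_1\|_2\ge c\varepsilon_2$;*

*(iii) the mixtures $\int f^{\otimes M}\,\Pi_b(df)$, $b=0,1$, are within $L^1$ distance $e^{-4\ell}$, and they are equal if $\ell=M$.*

*Proof.* Increasing $\ell$, and if necessary $M$, by bounded amounts changes $\varepsilon_2$ by a bounded factor, and (iii) passes to marginals. We may thus assume that $\ell$ is large, keeping $\ell=M$ if this held originally.

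*Step 1. Construction.* Put
$$J=\lfloor\tfrac16\log_8\ell\rfloor,\qquad L=8^J,\qquad R=L\lceil\ell/(JL)\rceil,$$
so that $\ell\le RJ\le2\ell$. In this proof, $I$ ranges over the 8-adic intervals of levels $j=0,\dots,J-1$. There are fewer than $L$ of them.

Let $h_I$ take the values $1,-1,-1,1,-1,1,1,-1$ on the successive eighths of $I$, and vanish elsewhere. For $|\theta_I|\le1/2$, the function
$$f_\theta=\prod_I(1+\theta_Ih_I)$$
is a probability density.

For a binary vector $u$ indexed by the intervals, write $u_j$ for its restriction to level $j$. Let $\beta_j(u)$ be the proportion of ones in $u_j$, and put $\beta(u)=\sum_j\beta_j(u)$.

Take pairs $(\mathcal B_j,v_j)$ of length $8^j$, and a pair $(\mathcal B_*,v_*)$ of length $J$, from Lemma 4. Under hypothesis $b\in\{0,1\}$, draw $z$ uniformly from $\mathcal B_*^\perp+bv_*$. Given $z$, draw the vectors $\xi_j$ independently and uniformly from $\mathcal B_j^\perp+z_jv_j$. The resulting vector $\xi$ has two properties.

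**(a)** If $\xi$ and $\xi'$ are possible under different hypotheses, then $\beta(\xi+\xi')\ge J/100$. Indeed, $z$ and $z'$ differ at more than $J/10$ levels. At each of these levels, $\xi_j+\xi_j'\in\mathcal B_j^\perp+v_j$.

**(b)** If $\mathbb E_b(-1)^{u\cdot\xi}$ depends on $b$, then $\beta(u)\ge J/100$. Indeed, the expectation vanishes unless every $u_j$ lies in $\mathcal B_j$ and $y=(u_j\cdot v_j)_j$ lies in $\mathcal B_*$. In that case it equals $(-1)^{b\,y\cdot v_*}$. Dependence on $b$ forces $y\ne0$, so more than $J/10$ of the $u_j$ are nonzero.

Put
$$a=e^{-600},\qquad\tau=a\sqrt{R/M},\qquad r_j=R8^{-j},\qquad\eta_j=\tau/r_j.$$
Given $\xi$, draw independent variables $B_I\sim\mathrm{Bin}(r_j,1/2)$ conditioned to have parity $\xi_I$. Set $\theta_I=\eta_j(B_I-r_j/2)$, so that $|\theta_I|\le\tau/2\le1/2$. Let $\Pi_b$ be the distribution of $f_\theta$.

Let $\mathcal G_b$ be the part of its support on which $\max_I|\theta_I|\le\gamma=4L/\sqrt M$. Since $\mathbb E_b\theta_I^2\le\eta_j^2r_j/2\le L/M$, we have $\Pi_b(\mathcal G_b)\ge15/16$. On $\mathcal G_b$ we have $\|f_\theta-1\|\le2J\gamma\le1/(4L)$, which proves (i).

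*Step 2. Separation.* Let $f_I$ be the constant value on $I$ of the product of the factors of coarser levels, and put $H_I(t)=\int_0^th_I$. The distribution function of $f_\theta$ is
$$F_\theta(t)=t+\sum_If_I\theta_IH_I(t).$$
The function $h_I$ is orthogonal to quadratic polynomials. Hence $H_I$ is supported in $I$ and orthogonal to affine functions. Each coarser $H_{I'}$ is affine on $I$, so the $H_I$ are mutually orthogonal. Also, $\|H_I\|_2^2$ is a constant multiple of $|I|^3$.

Put $|z|_*^2=\sum_I|I|^3z_I^2$, so that $L^{-3/2}\max|z_I|\le|z|_*\le2\max|z_I|$. On the cube $\max|\theta_I|\le\gamma$, the map $\theta\mapsto((f_I-1)\theta_I)_I$ has Lipschitz constant at most $CJ\gamma$ in the maximum norm. Its Lipschitz constant in $|\cdot|_*$ is therefore at most $CJ\gamma L^{3/2}\le CJ\ell^{-1/12}\le1/2$.

For parameters $\theta,\theta'$ of elements of $\mathcal G_0,\mathcal G_1$, property (a) now gives
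$$\|F_\theta-F_{\theta'}\|_2^2\ge c|\theta-\theta'|_*^2\ge c\sum_j\beta_j(\xi+\xi')\,8^{-2j}\eta_j^2\ge\frac{cJ}{RM}\ge c\varepsilon_2^2.$$
This proves (ii).

*Step 3. Closeness of the mixtures.* Relative to independent unconditioned binomials, the law of $B$ has density $\sum_u\mathbb E_b[(-1)^{u\cdot\xi}](-1)^{u\cdot B}$. By (b) and Lemma 5(ii), the distance between the mixtures is at most
$$2^{L+1}\max_{\beta(u)\ge J/100}\ \sup_{\theta}\Big\|\prod_{I:\,u_I=1}\Big(\frac{\eta_j}2\,\partial_{\theta_I}\Big)^{r_j}f_\theta^{\otimes M}\Big\|_1,\tag{15}$$
where the supremum is over $\max|\theta_I|\le1/2$.

Fix $u$ and $\theta$, and let $t_1,\dots,t_M$ be a sample from $f_\theta$. The norm in (15) equals $\mathbb E\prod_{u_I=1}|K_I|$, where
$$K_I=\frac{(\eta_j\partial_{\theta_I}/2)^{r_j}\prod_i(1+\theta_Ih_I(t_i))}{\prod_i(1+\theta_Ih_I(t_i))}.$$
Condition on the intervals of level $j$ that contain the individual sample points. This determines the coarser $K_I$, as well as the number $N_I$ of points in each interval of level $j$. The signs $h_I(t_i)$, for $t_i\in I$, are then independent with means $\theta_I$.

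Write $\beta_j=\beta_j(u)$. By Lemma 5(i), the conditional expectation of the product over level $j$ is at most
$$\prod_{I\text{ of level }j,\ u_I=1}\Big(\frac{\eta_j^2r_jN_I}2\Big)^{r_j/2}\le\Big(\frac{a^2}{2\beta_j}\Big)^{R\beta_j/2}\le e^Ra^{R\beta_j}.$$
The first inequality uses $\sum N_I\le M$ and the inequality between arithmetic and geometric means. The final bound also holds when $\beta_j=0$.

This bound is deterministic, so it can be applied successively from the finest level to the coarsest. Hence (15) is at most
$$2^{L+1}(ea^{1/100})^{RJ}\le2^{L+1}e^{-5\ell}\le e^{-4\ell}.$$

*Step 4. Equality when $\ell=M$.* We use a quantitative form of the signed de Finetti representation (cf. Kerns and Székely, 2006). The difference of the mixtures is a linear combination of symmetrized products $\operatorname{Sym}(g_1\otimes\dots\otimes g_M)$, where each $g_i$ is the uniform density on one of the $L$ cells. The absolute values of the coefficients sum to at most $e^{-4M}$.

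The polarization identity
$$\operatorname{Sym}(g_1\otimes\dots\otimes g_M)=\sum_{\emptyset\ne E\subset\{1,\dots,M\}}(-1)^{M-|E|}\frac{|E|^M}{M!}\Big(\frac1{|E|}\sum_{i\in E}g_i\Big)^{\otimes M}$$
has absolute coefficients summing to at most $(2e)^M\le e^{2M}$. Thus
$$\int f^{\otimes M}\,(\Pi_0-\Pi_1)(df)=\int f^{\otimes M}\,\sigma(df)$$
for a finitely supported signed measure $\sigma$ of total variation at most $e^{-2M}$. Integrating both sides shows that $\sigma$ has total mass zero.

Replace $\Pi_0$ and $\Pi_1$ by the normalized versions of $\Pi_0+\sigma^-$ and $\Pi_1+\sigma^+$. Their mixtures are equal, and the sets $\mathcal G_b$ keep probability at least $4/5$. $\square$

### Proof of Theorem 2

*Upper bounds.* If the readings have the same law under $P$ and $Q$, then so does $X^*$, by (14). Apply Theorem 1(ii) with $\ell=M$, and the triangle inequality.

*Lower bounds.* We treat any $1\le\ell\le M$, for later use. For a density $f$ from Lemma 6, with distribution function $F$, put
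$$G(t)=\frac{t+F(t)}2,\qquad x_f=\phi\circ G^{-1}.$$
In Part (i) take $\phi(t)=t/2$. In Part (ii) take $\phi(t)=\omega(\operatorname{dist}(t,\mathbb Z/L)/2)$. Since $G^{-1}$ is 2-Lipschitz and $\omega$ is subadditive, $x_f\in\mathcal H_\omega$. Let $P_b$ be the distribution of $x_f$ under $\Pi_b$.

The readings of $x_f$ can be generated from a sample of size $M$ from $f$. Replace each point by a fresh uniform point with probability $1/2$, sort the result, and apply $\phi$. The laws of the readings therefore inherit Lemma 6(iii).

Take $f_b\in\mathcal G_b$, and put $t'=G_1^{-1}(G_0(t))$. The densities of $G_0$ and $G_1$ lie in $[1/2,2]$. Together with Lemma 6(i), this gives
$$\tfrac14|F_0(t)-F_1(t)|\le|t'-t|\le|F_0(t)-F_1(t)|\le\frac1{2L}.$$
In Part (i), it follows that
$$\|x_{f_0}-x_{f_1}\|_2^2=\tfrac14\int|t'-t|^2\,dG_0(t)\ge c\varepsilon_2^2.$$
In Part (ii), choose a point $t\in\mathbb Z/L$ at which $|F_0-F_1|$ is largest. Evaluation at $G_0(t)$ gives
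$$\|x_{f_0}-x_{f_1}\|\ge\omega(|t'-t|/2)\ge c\,\omega(\varepsilon_2).$$

In both cases, the two sets of curves are separated by some $\delta\ge c\,\omega(\varepsilon_2)$ in the relevant norm. Let $\Phi(x)$ be the minimum of $\delta$ and the distance from $x$ to $\{x_f:f\in\mathcal G_0\}$. This functional is 1-Lipschitz, so
$$\rho_q(P_0,P_1)\ge\int\Phi\,d(P_1-P_0)\ge\tfrac35\delta\ge c\,\omega(\varepsilon_2).\tag{16}$$
Taking $\ell=M$ proves the lower bounds.

*Recorded times.* Two 1-Lipschitz curves that agree on $\mathcal T$ differ at $t$ by at most $2\operatorname{dist}(t,\mathcal T)$. Coupling $P$ and $Q$ through their common law of $(\mathcal T,X(\mathcal T))$ gives $\rho_2(P,Q)\le C/M$.

Conversely, for $\xi\in\{0,1\}^L$ define a curve in $\mathcal H_\omega$ by
$$y_\xi(t)=\xi_k\,\omega(\operatorname{dist}(t,\mathbb Z/L)),\qquad (k-1)/L\le t\le k/L.\tag{17}$$
Vectors that differ in more than $L/10$ coordinates give curves at $L^2$ distance at least $c\,\omega(1/L)$. Take $L=10M$, and draw $\xi$ uniformly from either $\mathcal B^\perp$ or $\mathcal B^\perp+v$. Any $M$ coordinates are uniformly distributed in both cases, because no nonzero element of $\mathcal B$ is supported on them. The two laws of the data coincide, while $\rho_2\ge c/M$. $\square$

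### Proof of Theorem 3

*Upper bound for functionals.* Estimate $\mathbb E\Phi(X)$ by $\int\Phi\,d\tilde P_n$. By (14) and Theorem 1(ii), its bias is at most $C\omega(\varepsilon_q)$.

The estimator is an average of $n$ copies of $Y=\mathbb E[w(A)\Phi(\tilde X_A)\mid X,\mathcal T]$. Since $\mathbb Ew(A)=1$, the Cauchy–Schwarz inequality, (1) and (4) give
$$\mathbb E(Y-\Phi(X))^2\le\mathbb Ew(A)^2\;\mathbb E\|\tilde X_A-X\|^2\le C\sqrt n\,\omega(M^{-1/2})^2\le C\sqrt n\,\ell\,\omega(\varepsilon_q)^2.$$
Also, $\operatorname{Var}\Phi(X)\le1$ and $\ell\le\log n$. The standard deviation of the estimator is therefore at most $n^{-1/2}+C\omega(\varepsilon_q)$.

*Upper bound for distributions.* Put $L=\lceil(\log n)/24\rceil$. Round the values of a curve in $\mathcal H_\omega$ at the points $k/L$ down to multiples of $\omega(1/L)$. At most $(2L+2)3^L\le e^{3L}$ sequences can result. Hence $\mathcal H_\omega$ contains a $3\omega(1/L)$-net $\mathcal N$ with $|\mathcal N|\le Cn^{1/8}$.

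Map each continuous curve to a nearest element of $\mathcal N$ in $\|\cdot\|_q$. Let $\tilde Q$ be the image of $\tilde P_n$ under this map, and let $Q$ be the image of the law of $X^*$. Then
$$\rho_q(Q,P)\le2\,\mathbb E\|X^*-X\|_q+3\omega(1/L).$$
By (14), $\mathbb E\tilde Q=Q$. Each mass of $\tilde Q$ is an average of $n$ independent variables bounded by $\mathbb E|w(A)|\le n^{1/4}$. Therefore $\mathbb E\|\tilde Q-Q\|_1\le Cn^{-1/8}$.

Let $\hat P$ be a probability vector nearest to $\tilde Q$ in $\|\cdot\|_1$. As $\mathcal N$ has diameter at most two,
$$\mathbb E\rho_q(\hat P,Q)\le Cn^{-1/8}\le C\omega(1/\log n).$$
Theorem 1(ii) completes the upper bound.

*Lower bounds.* Under the distributions in (16), the laws of the readings are equal if $\ell=M$, and within $L^1$ distance $n^{-4}$ otherwise. The two-point bound gives $c\,\omega(\varepsilon_2)$ for all the risks in the theorem.

For functionals, take $\Phi(x)=\int x$ and constant curves with values in $\{0,1\}$. This is the problem of estimating a Bernoulli parameter, and it gives $cn^{-1/2}$.

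For distributions, Lemma 4 and (17), with $L=2\lceil\log_2(4n)\rceil$, provide $4n$ curves with pairwise distances at least $\delta=c\,\omega(1/\log n)$. Divide them into pairs, choose one curve from each pair at random, and let $P$ be uniform on the chosen curves.

Even $n$ complete curves leave at least half of the pairs unseen. Two conditionally independent draws from the posterior distribution of $P$ thus have expected $\rho_q$ distance at least $\delta/4$. By the triangle inequality, every estimator has Bayes risk at least $\delta/8$. $\square$

### Proof of Theorem 4

Put $\ell=\min\{M,\log n\}$ and $\beta=\min\{\alpha,1\}$. The asserted rate is equivalent to $n^{-1/2}+(M\ell)^{-\alpha/2}$.

*Upper bound.* Let $K=\lfloor c_0\sqrt{M\ell}\rfloor$, with $c_0$ small. If $K=0$, the zero estimator suffices. Otherwise, select at random $d$ disjoint groups of $N+1=\lfloor M/d\rfloor$ readings from each curve. Their times form independent uniform samples, and $N\asymp M$.

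For a group with ordered readings $Y_0,\dots,Y_N$, put
$$\bar X(t)=\sum_{j=0}^NY_j\binom Njt^j(1-t)^{N-j}.$$
Then $\mathbb E[\bar X\mid X]=\mathsf DX$, where $\mathsf D$ is now the Bernstein–Durrmeyer operator with $D=2$. By (4), the variance of the binomial distribution and Hölder continuity, $\mathbb E[\|\bar X-X\|^2\mid X]\le CM^{-\beta}$. Jensen's inequality gives the same bound with $\mathsf DX$ in place of $X$.

The Legendre polynomials are eigenfunctions of both $\mathsf D$ and $\mathcal L=-\frac d{dt}t(1-t)\frac d{dt}$. Formula (13) can be rewritten as (cf. Berens and Xu, 1991)
$$\kappa_k=\prod_{j>N}\Big(1-\frac{k(k+1)}{j(j+1)}\Big).$$
On polynomials $g$ of degree at most $2K$, the Bernstein and Markov inequalities give $\|\mathcal Lg\|\le CK^2\|g\|$. Inverting each factor by a Neumann series shows that, on this space and for small $c_0$,
$$\|\mathsf D^{-1}\|\le\prod_{j>N}(1-CK^2/j^2)^{-1}\le e^{CK^2/M}\le n^{\beta/(16\alpha d)}.$$

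The Cesàro means $\mathsf S_K$ of the Legendre series, with multipliers $(1-k/K)_+$, are uniformly bounded operators on $\mathcal C([0,1])$ (Gronwall, 1913). The operator $\mathsf V=2\mathsf S_{2K}-\mathsf S_K$ reproduces polynomials of degree at most $K$ and commutes with $\mathsf D$. Jackson's theorem gives $\|\mathsf VX-X\|\le CK^{-\alpha}$.

For the $l$th group, put $\hat X^{(l)}=\mathsf D^{-1}\mathsf V\bar X$. Given $X$, these $d$ curves are independent, each with mean $\mathsf VX$. Let $\hat\mu$ be the average of $\bigotimes_l\hat X^{(l)}$ over the $n$ curves. The surface $\xi=\bigotimes_l\hat X^{(l)}-(\mathsf VX)^{\otimes d}$ is centred, and
$$\mathbb E\|\xi\|^2\le Cn^{\beta/(8\alpha)}M^{-\beta}.$$

By Markov's inequality for polynomials, the uniform norm of such surfaces is comparable with their maximum on a grid of $CK^{2d}$ points. For independent centred vectors in $\mathbb R^m$, Nemirovski's inequality states that
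$$\mathbb E\Big\|\sum_i\xi_i\Big\|_\infty^2\le C\log(2m)\sum_i\mathbb E\|\xi_i\|_\infty^2$$
(Dümbgen et al., 2010). Absorbing $\sqrt{\log M}$ into a power of $M$, we obtain
$$\mathbb E\Big\|\hat\mu-\frac1n\sum_iX_i^{\otimes d}\Big\|\le CK^{-\alpha}+Cn^{-1/2+\beta/(16\alpha)}M^{-\beta/4}.\tag{18}$$
The last term is at most $Cn^{-1/2}$ if $M\ge n^{1/(4\alpha)}$. Otherwise it is at most $Cn^{-1/4}\le CM^{-\alpha}$.

The surfaces $X_i^{\otimes d}$ are uniformly bounded and uniformly Hölder continuous. Symmetrization and Dudley's entropy bound (Ledoux and Talagrand, 2011, Chapter 11) give $\mathbb E\|n^{-1}\sum_iX_i^{\otimes d}-\mu_d\|\le Cn^{-1/2}$. This proves the upper bound. If $M\log n/n^{1/\alpha}\to\infty$, both terms in (18) are $o(n^{-1/2})$, which proves the last assertion.

*Lower bound.* Constant curves again give $cn^{-1/2}$. For the other term, put $r=\lfloor\ell\rfloor+1$ and $\eta=1/(4\sqrt{Mr})$. Under hypothesis $b$, let $B\sim\mathrm{Bin}(r,1/2)$ be conditioned to have parity $b$. Put $\theta=\eta(B-r/2)$, so that $|\theta|\le1/4$.

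Fix a smooth function $\zeta$ supported in $[1/4,3/4]$ and equal to one on $[3/8,5/8]$. For small $c_1$, the curves
$$X(t)=c_1\Big\{1+\eta^\alpha\zeta(t-\theta/4)\cos\Big(\frac{\pi(4t-2-\theta)}\eta-\frac{\pi r}2\Big)\Big\}$$
belong to $\mathcal H^\alpha$, and
$$\mu_d(1/2,0,\dots,0)=c_1^d\{1+(-1)^b\eta^\alpha\}.$$

These curves are translates of a single curve. The number of times outside the window $[1/4,3/4]+\theta/4$ and the readings inside it have a joint law that does not depend on $\theta$. Given these, each outside time lies to the left of the window independently with probability $(1+\theta)/2$.

By Lemma 5, the two laws of the readings are equal if $\ell=M$. Otherwise $r>\log n$, and their $L^1$ distance is at most
$$2(\eta/2)^r(2rM)^{r/2}=2\cdot32^{-r/2}\le1/n.$$
The two-point bound gives a risk of at least $c\eta^\alpha\asymp(M\ell)^{-\alpha/2}$.

*Covariance surfaces.* For the upper bound, combine the estimator of $\mu_2$ with that of $\mu_1$ truncated to $[-1,1]$. For the lower bound, multiply the curves above by an independent symmetric sign. This makes the covariance equal to $\mu_2$, and it does not increase the distance between the laws of the readings. $\square$
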